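# Global convergence of dual congestion control with multipath routing adapted on the same time scale

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study a network in which links set prices by the dual algorithm, sources respond to an average price, and routers split the traffic for each destination among their next hops. Paganini proved convergence to maximum utility when routing is infinitely slower than pricing. Paganini and Mallada later introduced an anticipative routing law that is locally stable without this separation.**

We give global results in the same fluid model, which has no delays and computes node prices instantaneously, for differentiable, strictly concave utilities with peak rates. Under a multiplicative routing law started from positive splits, rates, link flows and link prices converge to a single optimal point, on every directed network and for all positive gains. When the routes permitted for each destination are acyclic, the same holds for the Paganini–Mallada law with a different treatment of zero splits. The unmodified law is not globally stable: for suitable gains it has a periodic orbit in an acyclic network with one routing decision.

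## I. Introduction

Since the work of Kelly, Maulloo and Tan [4], congestion control has been understood as a distributed method for maximizing an aggregate utility

$$U(x)=\sum_k U_k(x^k) \tag{1}$$

under capacity constraints. Paganini [1] joined this theory to Gallager's hop-by-hop routing [5], so that a source controls only its total rate and a router only its split ratios. For primal congestion control, which solves a penalized problem, he proved global convergence. For the dual algorithm [6], which solves the constrained problem exactly, his theorem [1, Theorem 8] assumes that prices and rates are always at their equilibrium for the current splits.

This assumption cannot simply be deleted. Paganini and Mallada [2] showed that gradient adaptation of the splits can oscillate against the dual algorithm. They proposed the anticipative law

$$\dot\alpha_i=\beta_i\,E_{\alpha_i}\big[-(\pi_i+\nu_i\dot\pi_i)\big]. \tag{2}$$

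Here $\alpha_i$ is the split vector at node $i$ for a given destination, $\pi_i$ lists the prices of its next hops, and $E_{\alpha_i}$ projects onto the tangent cone of the simplex. To our knowledge, the best stability results for (2) are local for general topologies and global only for parallel links [2], [3].

We leave the source and link laws of [1] unchanged and prove three results, under the assumptions of Section II.

- A multiplicative routing law, started from positive splits, converges to an optimum on every directed network, for all positive gains (Theorem 9). Routing loops are allowed, and optimal flows and prices need not be unique. Cumulative utility loss and cumulative overload have explicit bounds (Proposition 7).
- If the permitted routes are acyclic, a law that coincides with (2) while the splits are positive converges from every initial state, for all positive gains (Theorem 10).
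- Law (2) itself can sustain oscillations of the source rates (Theorem 11). Its local stability theorem therefore has no global counterpart valid for all networks and gains.

Other multipath designs use different variables or have different equilibria. Holding and Lestas [7] control a rate for each path, backpressure methods such as [8] keep per-commodity queues, and Cominetti and Guzmán [9] study an equilibrium with randomly perturbed route choices.

Several of our tools come from elsewhere. Lemma 2 is a flow version of the performance difference lemma of Kakade and Langford [10]. Relative entropy weighted by an optimal occupation measure is standard in the analysis of natural policy gradient methods [11], [12], and a flow-weighted quadratic function underlies the local analysis in [2]. Last-iterate convergence for discounted constrained decision processes has been obtained by optimism or regularization [13], [14]. Those models have no elastic sources, and discounting removes the difficulty caused by loops.

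Multiplicative routing appears in [15], [16], and [16] uses a family of entropy functions to obtain convergence to a point. Damping by anticipation and its passivity interpretation appear in [17], [18]. The passivity of the link law is used in [19].

## II. Problem formulation

The network is a finite directed graph $(\mathcal N,\mathcal L)$ with capacities $c_l>0$. Each of finitely many commodities $k$ has a source $s(k)$ and a destination $d(k)\ne s(k)$.

Traffic for destination $d$ uses a set $\mathcal L^d$ of *permitted* links, none of which leaves $d$. Let $\mathcal N^d$ be the set of their endpoints other than $d$. We require that $\mathcal N^d$ contain the sources for $d$, and that each of its nodes have a path to $d$ in $\mathcal L^d$. Unrestricted routing, as in [1], is the case where $\mathcal L^d$ is as large as possible. Paths and next hops always refer to permitted links.

A *flow* consists of rates $x^k\ge0$ and link flows $y^d_{ij}\ge 0$ satisfying

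$$m_i^d:=\sum_j y^d_{ij}=\sum_j y^d_{ji}+\sum_{k:\,s(k)=i,\ d(k)=d}x^k,\qquad i\in\mathcal N^d. \tag{3}$$

The load of link $l$ is $y_l=\sum_d y_l^d$. Flows decompose into paths and cycles, so the achievable rates are the same as in the per-commodity formulation of [1].

Each $U_k:[0,M_k]\to[-\infty,\infty)$ is continuous, increasing and strictly concave, and is finite and differentiable away from $0$. The peak rate $M_k<\infty$ exceeds the total capacity leaving $s(k)$, so it excludes no feasible rate. The demand function

$$f_k(q)=\arg\max_{0\le x\le M_k}\,[U_k(x)-qx]$$

is then well defined and continuous for $q\ge0$.

*Problem 1 (SYSTEM):* Maximize $U(x)$ over flows with $y\le c$.

The optimal rate vector $x_*$ is unique. We call $\bar y$ an *optimal flow* if $(x_*,\bar y)$ is a flow and $\bar y\le c$. Put $u^k=U_k'(x_*^k)$, using the right derivative at $0$. For a path or cycle $Q$, write $p(Q)=\sum_{l\in Q}p_l$.

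An optimal flow $\bar y$ and a price vector $\bar p\ge0$ are *complementary* if

$$\bar p\cdot c=\bar p\cdot\bar y=u\cdot x_*. \tag{4}$$

They form an *optimal pair* if, in addition,

$$\bar p(Q)\ge u^k\quad\text{for every $k$ and every path $Q$ from $s(k)$ to $d(k)$.} \tag{5}$$

The following facts are checked in the Appendix.

*Lemma 1:* Each $u^k$ is finite, and

$$f_k(q)=x_*^k\ \Longrightarrow\ q\ge u^k,\ \text{ with equality if }x_*^k>0. \tag{6}$$

There is a vector $p^*$ that forms an optimal pair with every optimal flow. Every optimal pair, together with $x_*$, is a saddle point of the Lagrangian $U(x)+p\cdot(c-y)$.

## III. Decentralized implementation

### A. Control variables

For each destination $d$, node $i\in\mathcal N^d$ holds a probability vector $\alpha_i^d$ on its next hops and forwards according to

$$y^d_{ij}=m_i^d\,\alpha^d_{ij}. \tag{7}$$

The splits are *proper* if every node of $\mathcal N^d$ can reach $d$ along links with positive splits. A packet then follows a Markov chain absorbed at $d$. Consequently (3) and (7) determine a unique flow for given rates $x$, and

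$$q_d^d=0,\qquad q_i^d=\sum_j\alpha_{ij}^d\pi_{ij}^d,\qquad \pi^d_{ij}:=p_{ij}+q_j^d \tag{8}$$

determine unique node prices for given link prices $p$. Both depend continuously on their data over the set of proper splits. Source $k$ sees $q^k:=q^{d(k)}_{s(k)}$.

Sources and links run the dual algorithm

$$x^k=f_k(q^k),\qquad \dot p_l=\gamma_l\,[y_l-c_l]^+_{p_l},\qquad \gamma_l>0,\quad p(0)\ge0. \tag{9}$$

Here $[w]^+_v=w$ if $v>0$, and $[w]^+_0=\max(w,0)$. We often omit the superscript $d$. In products such as $x\cdot q$, the sum runs over commodities.

### B. Basic relationships

We need to compare the current prices with flows that the current splits do not generate.

*Lemma 2:* For any flow $(\bar x,\bar y)$, any $p$, and any numbers $v_i^d$ with $v_d^d=0$,

$$\sum_d\sum_{(i,j)\in\mathcal L^d}\bar y^d_{ij}\,(p_{ij}+v_j^d-v_i^d)=p\cdot\bar y-\sum_k\bar x^k v^{d(k)}_{s(k)}.$$

*Proof:* On the left, the coefficient of $v_i^d$ is the inflow at $i$ minus the outflow. By (3), this is minus the external rate entering at $i$. ■

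Taking the current flow and $v=q$ recovers an identity of [1].

*Corollary 3:* Under (7) and (8), $x\cdot q=p\cdot y$.

### C. Route adaptation

In both of our laws, a router stores for each destination a vector $z_i$ of *nominal* splits. It forwards with a price-dependent correction $\alpha_i$ of that vector. It has an adaptation gain $\beta_i>0$ and an anticipation time $\nu_i>0$.

**Multiplicative law.** Let $r$ be the node prices of the nominal splits:

$$r_d=0,\qquad r_i=\sum_j z_{ij}(p_{ij}+r_j),\qquad A_{ij}:=p_{ij}+r_j-r_i.$$

Write $r^k=r^{d(k)}_{s(k)}$. Starting with $z_{ij}(0)>0$ on all permitted links, set

$$\dot z_{ij}=-\beta_i z_{ij}A_{ij},\qquad
\alpha_{ij}=\frac{z_{ij}\,e^{-\beta_i\nu_iA_{ij}}}{\sum_{j'}z_{ij'}\,e^{-\beta_i\nu_iA_{ij'}}}. \tag{10}$$

Since $\sum_jz_{ij}A_{ij}=0$, each $z_i$ remains a probability vector. Up to normalization, $\log\alpha_i$ extrapolates $\log z_i$ a time $\nu_i$ ahead. The vectors $\alpha_i$ and $z_i$ have the same support.

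**Projection law.** Suppose every $\mathcal L^d$ is acyclic, and let $\Pi$ be Euclidean projection onto the simplex. Starting from arbitrary probability vectors $z_i(0)$, set

$$\alpha_i=\Pi(z_i-\beta_i\nu_i\pi_i),\qquad \nu_i\dot z_i=\alpha_i-z_i. \tag{11}$$

Equations (8) and (11) are evaluated backwards from the destination, and give $\alpha$ and $q$ as locally Lipschitz functions of $(z,p)$. All splits are proper in this case.

Law (11) is the automatic-reset form of a proportional-integral controller [20]. Let $E$ be the orthogonal projection onto vectors of sum zero. While $\alpha_i>0$, we have $\alpha_i=z_i-\beta_i\nu_iE\pi_i$ and $\dot z_i=-\beta_iE\pi_i$, which together give (2).

For either law the state is $(z,p)$. Solutions are absolutely continuous and satisfy the equations almost everywhere. They exist locally, since the system is a continuous vector field projected on a convex set [21]. Our statements apply to every maximal solution.

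The first issue for (10) is that loops might trap traffic for longer and longer. For a simple path or cycle $Q$ in $\mathcal L^d$, define

$$g_Q(z)=\prod_{(i,j)\in Q}(z^d_{ij})^{1/\beta_i}.$$

The sum of $A_{ij}$ along $Q$ telescopes, so

$$\dot g_Q=\begin{cases}-p(Q)\,g_Q,& Q\text{ a cycle},\\ (r^k-p(Q))\,g_Q,& Q\text{ a path from $s(k)$ to $d(k)$.}\end{cases} \tag{12}$$

Below, $\mathrm{KL}(a\|z)=\sum_j a_j\log(a_j/z_j)$.

*Lemma 4:* Under (10), $z(t)$ stays in a compact set of proper splits that depends only on $z(0)$ and the gains $\beta_i$.

*Proof:* By (12), $z(t)$ stays in the compact set

$$Z=\{z:\ g_Q(z)\le g_Q(z(0))\text{ for every destination and cycle }Q\}.$$

Suppose $z\in Z$ is improper. For some $d$, the chain $z^d$ has a closed irreducible class $I\subset\mathcal N^d$, with stationary distribution $\mu>0$. The circulation $\mu_iz_{ij}$ is a nonnegative combination of cycles on which $z$ is positive. Combining the logarithms of their inequalities gives

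$$0\ge\sum_{i\in I}\sum_j\frac{\mu_iz_{ij}}{\beta_i}\log\frac{z_{ij}}{z_{ij}(0)}=\sum_{i\in I}\frac{\mu_i}{\beta_i}\,\mathrm{KL}(z_i\|z_i(0)).$$

Hence $z_i=z_i(0)>0$ for all $i\in I$, and no permitted link leaves $I$. This contradicts the existence of a path from $I$ to $d$. ■

*Lemma 5:* Let $z$ be proper and let $\alpha$ be given by (10), with $\nu_i\ge0$. Then $q^k\le r^k$. If all $\nu_i>0$ and $q^k=r^k$, then $\dot z_i=0$ and $\alpha_i=z_i$ at every node reachable from $s(k)$ along positive splits $z^{d(k)}$.

*Proof:* Let $n_i^k$ be the expected number of visits to $i$ by a packet of commodity $k$ routed by $\alpha$. It is positive exactly at the reachable nodes. Apply Lemma 2 to a unit flow of such packets, with $v=r$:

$$q^k-r^k=\sum_i n_i^k\sum_j\alpha_{ij}A_{ij}.$$

Because $\sum_jz_{ij}A_{ij}=0$, the inner sum is a positive multiple of

$$\sum_j z_{ij}A_{ij}\big(e^{-\beta_i\nu_iA_{ij}}-1\big).$$

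Every term here is nonpositive. If $\nu_i>0$, a term vanishes only when $z_{ij}A_{ij}=0$. Both claims follow. ■

For a reference flow $(\bar x,\bar y)$, let $\bar m$ be given by (3), and put $\bar\alpha_{ij}=\bar y_{ij}/\bar m_i$ where $\bar m_i>0$. Summing over those nodes and over destinations, define

$$\begin{aligned}
D&=\sum\frac{\bar m_i}{\beta_i}\mathrm{KL}(\bar\alpha_i\|z_i), &\Delta&=\bar x\cdot(r-q) &&\text{for (10)},\\
D&=\sum\frac{\bar m_i}{2\beta_i}|z_i-\bar\alpha_i|^2, &\Delta&=\sum\frac{\bar m_i}{\beta_i\nu_i}|\alpha_i-z_i|^2 &&\text{for (11)}.
\end{aligned}$$

All four quantities are nonnegative.

*Lemma 6:* Under either law, for any reference flow,

$$\dot D\le p\cdot\bar y-\bar x\cdot q-\Delta. \tag{13}$$

*Proof:* Under (10), Lemma 2 gives $\dot D=\sum\bar y_{ij}A_{ij}=p\cdot\bar y-\bar x\cdot r$, which is (13) with equality.

Under (11), the projection satisfies $(z_i-\beta_i\nu_i\pi_i-\alpha_i)\cdot(\bar\alpha_i-\alpha_i)\le0$. Therefore

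$$\frac{(z_i-\bar\alpha_i)\cdot\dot z_i}{\beta_i}
=\frac{(\alpha_i-\bar\alpha_i)\cdot(\alpha_i-z_i)-|\alpha_i-z_i|^2}{\beta_i\nu_i}
\le\bar\alpha_i\cdot\pi_i-q_i-\frac{|\alpha_i-z_i|^2}{\beta_i\nu_i}.$$

Multiply by $\bar m_i$, sum, and use Lemma 2 with $v=q$. ■

## IV. Global convergence without separation of time scales

We say that a solution *converges to an optimum* if there is an optimal pair $(\bar y,\bar p)$ such that $x(t)\to x_*$, $p(t)\to\bar p$, and $y^d(t)\to\bar y^d$ for every $d$. By (7), the splits then converge wherever the limit flow carries traffic.

### A. Source rates and cumulative performance

For an optimal flow $\bar y$ and any $\bar p\ge0$, the function *centered at* $(\bar y,\bar p)$ is

$$V=D+\sum_l\frac{(p_l-\bar p_l)^2}{2\gamma_l}.$$

By (9), the last sum has derivative at most $(p-\bar p)\cdot(y-c)$. Add (13), and use Corollary 3 and $\bar y\le c$:

$$\dot V\le(x-x_*)\cdot q+\bar p\cdot(c-y)-\Delta\le U(x)-U(x_*)+\bar p\cdot(c-y)-\Delta. \tag{14}$$

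The second inequality holds because $x$ maximizes $U(x)-q\cdot x$. Let

$$B(x)=U(x_*)-U(x)+u\cdot(x-x_*),$$

which is positive for $x\ne x_*$ by strict concavity. If the center is complementary, (14) becomes

$$\dot V\le-B(x)-\Delta+(u\cdot x-\bar p\cdot y). \tag{15}$$

If the center is an optimal pair, the last term is nonpositive, by (5) and path decomposition.

*Proposition 7:* Consider (9) with either (10), allowing $\nu_i\ge0$, or (11). Every solution exists for all $t\ge 0$ and is bounded. Moreover $x(t)\to x_*$, and $\Delta(t)\to0$ for every optimal reference flow $\bar y$. For $0\le t_1\le t_2$,

$$\int_0^{t_2}[U(x_*)-U(x)]\,dt\le D(0)+\sum_l\frac{p_l(0)^2}{2\gamma_l}, \tag{16}$$

$$\int_{t_1}^{t_2}(y_l-c_l)\,dt\le\frac{p_l^*+\sqrt{2\gamma_lV(0)}}{\gamma_l}, \tag{17}$$

where $V$ is centered at $(\bar y,p^*)$.

*Proof:* By (15), $\dot V\le-B-\Delta$, so $p_l\le p_l^*+\sqrt{2\gamma_lV(0)}$. Using Lemma 4 in the case of (10), the state stays in a compact set on which all signals, including $B(x)$ and $\Delta$, are continuous functions of the state. The state is thus Lipschitz in time. Under (10) the $A_{ij}$ are bounded, so no $z_{ij}$ vanishes in finite time. Hence the solution is global.

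The nonnegative function $B+\Delta$ is integrable and uniformly continuous in time, so it tends to zero. Integrating (14) with $\bar p=0$ gives (16). Integrating $\dot p_l\ge\gamma_l(y_l-c_l)$ gives (17). ■

For example, start (10) from uniform splits and zero prices. Then the utility lost over any horizon is at most

$$\sum_{(i,j)\in\mathcal L}\frac{c_{ij}}{\beta_i}\log(\deg i),$$

where $\deg i$ is the out-degree. This bound does not depend on the utilities or on the number of commodities.

With all $\nu_i=0$, law (10) is a first-order adaptation of the kind considered in [1], and its source rates already converge at any routing speed. We use anticipation to make link flows and prices converge as well.

Given times $t_n\to\infty$, a subsequence of the shifts $(z,p)(t_n+\cdot)$ converges locally uniformly on $\mathbb R$, by the Arzelà–Ascoli theorem. We call the result a *limit trajectory*, and mark its signals with tildes. It is bounded and satisfies the routing law. By Proposition 7, it also satisfies (17), $\tilde x\equiv x_*$, and $\tilde\Delta\equiv0$ for every optimal reference flow.

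*Lemma 8:* If the flow of a limit trajectory is a constant $\bar y$, then its price vector is a constant $\bar p$, and $(\bar y,\bar p)$ is complementary.

*Proof:* By (17), $\bar y\le c$. If $\bar y_l=c_l$, the bound $|\dot p_l|\le\gamma_l|y_l-c_l|$ makes $\tilde p_l$ constant. If $\bar y_l<c_l$, then $\tilde p_l$ is nonincreasing and has slope $\gamma_l(\bar y_l-c_l)$ wherever it is positive. Since it is bounded on all of $\mathbb R$, it is identically zero.

Thus $\bar p\cdot c=\bar p\cdot\bar y$. Corollary 3 and (6) give $\bar p\cdot\bar y=x_*\cdot\tilde q=x_*\cdot u$. ■

### B. Multiplicative law on arbitrary networks

*Theorem 9:* Let the network and utilities be as in Section II, and let $\gamma_l,\beta_i,\nu_i$ be arbitrary positive numbers. Every solution of (9) and (10) with $p(0)\ge0$ and $z(0)>0$ converges to an optimum.

*Proof:* *Step 1: limit points are complementary.* Take a limit trajectory, along times $t_n$. By (10), the support of $\tilde z$ is constant in time. Since $\tilde\Delta\equiv0$, we have $\tilde q^k\equiv\tilde r^k$ whenever $x_*^k>0$. Lemma 5 shows that $\tilde\alpha_i=\tilde z_i$ is constant at every node carrying traffic.

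The flow is therefore a constant $\bar y$, and Lemma 8 gives a constant complementary price $\bar p$. Center $V$ at $(\bar y,\bar p)$. Since $z_i(t_n)\to\bar\alpha_i$ wherever $\bar m_i>0$, we have $V(t_n)\to0$.

The argument applies to every limit trajectory, so all of them have constant prices. It follows that

$$\sup_{0\le s\le T}|p(t+s)-p(t)|\to0\quad\text{as }t\to\infty,\ \text{ for each }T. \tag{18}$$

*Step 2: the pair is optimal.* Call a simple path $Q$ of commodity $k$ *cheap* if $\bar p(Q)<u^k$. Suppose cheap paths exist. Define $\theta$ by $1/\theta=\sum_{i}1/\beta_i$, and put

$$h=\sum_{(k,Q)\text{ cheap}}g_Q^{\,\theta}.$$

This function is positive and bounded. Also, $g_Q^\theta\ge\min_{(i,j)\in Q}z_{ij}$.

Proposition 7, (6) and Lemma 5 give $\liminf r^k\ge\liminf q^k\ge u^k$. By (12), there are $\delta,\eta>0$ such that, for all large $t$,

$$|p(t)-\bar p|\le2\eta\ \Longrightarrow\ \dot h\ge\delta h. \tag{19}$$

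We will show that $p$ eventually stays within $\eta$ of $\bar p$. Then (19) contradicts the boundedness of $h$.

First we bound the last term of (15). Let $W_k$ be the random walk followed by a packet of commodity $k$, and let $\bar p(W_k)$ be its total price at $\bar p$. Then

$$u\cdot x-\bar p\cdot y=\sum_kx^k\,\mathbb E[u^k-\bar p(W_k)]\le\sum_kM_ku^k\,\Pr[\bar p(W_k)<u^k].$$

If $\bar p(W_k)<u^k$, erasing loops shows that $W_k$ uses every link of some cheap path. The probability that it uses a given link $(i,j)$ is at most $n_i^k\alpha_{ij}$. This is at most a constant times $z_{ij}$, because $n_i^k$ and $A_{ij}$ are bounded along the solution. Choosing on each cheap path the link with the smallest $z_{ij}$, we obtain from (15)

$$\dot V\le Ch \tag{20}$$

for a constant $C$.

Next, fix $T$. If $t$ is large and $|p(t)-\bar p|\le\eta$, then (18) makes (19) applicable throughout $[t,t+T]$. Hence $h(t)\le e^{-\delta T}\sup h$. As $T$ is arbitrary,

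$$\varepsilon_n:=\sup\{h(t):\ t\ge t_n,\ |p(t)-\bar p|\le\eta\}\to0.$$

For large $n$, from time $t_n$ until $|p-\bar p|$ first equals $\eta$, (19) and (20) give $\dot V\le(C/\delta)\dot h$. On this interval,

$$V(t)\le V(t_n)+C\varepsilon_n/\delta.$$

For large $n$ the right side is less than $\eta^2/(2\max_l\gamma_l)$. So $|p-\bar p|$ never reaches $\eta$ after $t_n$, which is the required contradiction. Thus (5) holds.

*Step 3: convergence.* The center is an optimal pair, so $V$ is nonincreasing. Since $V(t_n)\to0$, we get $V\to0$. Hence $p\to\bar p$, and $z_i\to\bar\alpha_i$ wherever $\bar m_i>0$.

On any limit trajectory these nodes are reachable, along positive splits, from sources with positive rate. Step 1 then shows that $\alpha_i\to\bar\alpha_i$ there too. Consequently $\bar y$ satisfies (7) for every limit point of $\alpha(t)$. These limit points are proper, so uniqueness and continuity of the generated flow give $y^d\to\bar y^d$. ■

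### C. Projection law with acyclic routes

*Theorem 10:* Under the assumptions of Section II, suppose every $\mathcal L^d$ is acyclic. For arbitrary positive $\gamma_l,\beta_i,\nu_i$, every solution of (9) and (11) converges to an optimum. The initial splits may have zero entries.

*Proof:* Let $\mathcal I$ be the set of pairs $(i,d)$ that carry traffic in some optimal flow. By Proposition 7, $\alpha_i^d-z_i^d\to0$ on $\mathcal I$. Take a limit trajectory, along times $t_n$. By (11), $\tilde\alpha_i^d=\tilde z_i^d$ is constant on $\mathcal I$.

Let $\bar y$ be a limit point of the averages of the flow $\tilde y$ over $[0,T]$, as $T\to\infty$. It has rates $x_*$, and $\bar y\le c$ by (17). So it is an optimal flow, and $\bar m_i^d=0$ outside $\mathcal I$. On $\mathcal I$ the splits are constant, so (7) survives averaging. Therefore

$$\bar y^d_{ij}=\bar m_i^d\,\tilde\alpha^d_{ij}(t)\quad\text{for all }i,j,d,t.$$

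Uniqueness of the generated flow gives $\tilde y\equiv\bar y$. By Lemma 8, $\tilde p$ is a constant $\bar p$ complementary to $\bar y$.

Now apply Lemma 6 along the limit trajectory, taking as reference a unit flow on a path $Q$ of commodity $k$. By (6),

$$\dot D\le\bar p(Q)-\tilde q^k\le\bar p(Q)-u^k.$$

Since $D\ge0$ for all time, $\bar p(Q)\ge u^k$. Thus $(\bar y,\bar p)$ is an optimal pair.

The function $V$ centered at this pair is nonincreasing, and $V(t_n)\to0$. Hence $p\to\bar p$, and both $z_i$ and $\alpha_i$ tend to $\bar\alpha_i$ wherever $\bar m_i>0$. The flows converge as in Step 3 above. ■

### D. A periodic orbit of the unmodified anticipative law

When a split is zero, law (2) ignores increases in the price of that next hop, but responds to sufficiently fast decreases. An oscillating price can therefore keep drawing traffic onto an expensive route. We show that this traffic can in turn sustain the oscillation.

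*Theorem 11:* There is an acyclic network with nine nodes, four commodities with weighted logarithmic utilities, and a single binary routing decision, for which the following holds. Give all links the gain $\gamma$ and the deciding router the anticipation time $\nu$. Whenever $\gamma\nu$ is large enough, there is a $\beta>0$ such that (2), (8) and (9) have a periodic solution with nonconstant source rates.

*Proof:* *The network.* Take four disjoint links $l=(i_l,j_l)$, $l=1,\dots,4$, with capacities $c=(3,4,61,59)$. Add a node $o$ and six connecting links of capacity $100$:

$$(j_1,i_2),\ (j_3,i_2),\ (j_3,i_4),\ (j_1,i_4),\ (j_1,o),\ (j_4,o).$$

Routing is unrestricted, $M_k=100$, and the commodities are as follows.

| $k$ | Source | Destination | Utility | Numbered links used |
|---|---|---|---|---|
| 0 | $i_1$ | $o$ | $\log x$ | 1, or 1 and 4 |
| 1 | $i_1$ | $j_2$ | $4\log x$ | 1 and 2 |
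| 2 | $i_3$ | $j_2$ | $4\log x$ | 3 and 2 |
| 3 | $i_3$ | $j_4$ | $59^2\log x$ | 3 and 4 |

The only decision is the fraction $a$ of commodity $0$ that $j_1$ sends through link 4. Give the connecting links price zero. Near the equilibrium $p^*=(1,1,1,58)$, $a=0$, they are underloaded and their prices stay zero. There,

$$x^0=\frac1{p_1+ap_4},\quad x^1=\frac4{p_1+p_2},\quad x^2=\frac4{p_2+p_3},\quad x^3=\frac{59^2}{p_3+p_4},$$

$$y=(x^0+x^1,\ x^1+x^2,\ x^2+x^3,\ x^3+ax^0).$$

With $\xi=p-p^*$ and $\kappa=\beta\nu/2$, the dynamics are

$$\dot\xi=\gamma\big[-S\xi+ba+O(|\xi|^2+a^2)\big],\qquad \dot a=\kappa\,[-\dot p_4-p_4/\nu]_a^+,$$

where the remainder is smooth and

$$S=\begin{pmatrix}2&1&0&0\\1&2&1&0\\0&1&2&1\\0&0&1&1\end{pmatrix},\qquad b=\begin{pmatrix}-58\\0\\0\\1\end{pmatrix}.$$

Put $S_\kappa=S+\kappa be_4^{T}$, where $e_4$ is the fourth unit vector. Expanding the determinant gives

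$$\chi(s,\kappa):=\det(sI+S_\kappa)=s^4+7s^3+15s^2+10s+1+\kappa(s^3+6s^2+10s+62),$$

and in particular

$$\chi(s,\tfrac12)=(s^2+2)(s^2+\tfrac{15}2s+16). \tag{21}$$

*The periodic response of the router.* Set $\rho=(\gamma\nu)^{-1/2}$ and $\tau=\gamma\omega t$. We seek a solution $\xi=\rho X(\tau)$, $a=\rho\kappa H(\tau)$ of period $2\pi$ in $\tau$, with $(\kappa,\omega)$ near $(\frac12,\sqrt2)$. The routing equation becomes

$$H'=[-\psi']^+_H,\qquad \psi(\tau):=X_4(\tau)+\frac\rho\omega\int_0^\tau(58+\rho X_4(\sigma))\,d\sigma. \tag{22}$$

For continuous periodic $X$, define $H$ by the Skorokhod reflection formula

$$H(\tau)=\sup_{\sigma\le\tau}\psi(\sigma)-\psi(\tau).$$

If $X$ ranges over a bounded set and $\rho$ is small, then $\psi$ gains a positive constant over each period. The supremum is thus attained in $[\tau-2\pi,\tau]$. It follows that $H$ is periodic, depends continuously on $(X,\omega)$ in the uniform norm, and satisfies

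$$H=\max X_4-X_4+O(\rho).$$

When $X$ is $C^1$, $H$ is Lipschitz and solves (22). Indeed, where $H>0$ the running supremum is locally constant. Where $H=0$ we have $\psi'\ge0$, and $H'=0$ almost everywhere on that set.

Substituting this $H$ in the price equation leaves

$$\omega X'+S_\kappa X=\kappa b\max X_4+G,\qquad G=\mathcal G_\rho(X,\kappa,\omega). \tag{23}$$

The map $\mathcal G_\rho$ takes values in the continuous periodic functions. It is continuous in the uniform norm, and is $O(\rho)$ uniformly for bounded $X$ and for $(\kappa,\omega)$ near $(\frac12,\sqrt2)$.

*Solving for a prescribed forcing.* Let $G$ be any real continuous periodic function with $\|G\|_\infty\le\varepsilon$, for a small fixed $\varepsilon$. We solve the first equation of (23) for $(X,\kappa,\omega)$ by Fourier series, with the normalization $\hat X_4(1)=1$. Write $\mathrm i=\sqrt{-1}$.

For the first harmonic, put

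$$\hat X(1)=(\mathrm i\omega I+S)^{-1}(\hat G(1)-\kappa b),$$

and let $\hat X(-1)$ be its conjugate. The inverse exists because $S$ is symmetric. By the matrix determinant lemma, the normalization holds exactly when

$$\chi(\mathrm i\omega,\kappa)=\chi(\mathrm i\omega,0)\;e_4^T(\mathrm i\omega I+S)^{-1}\hat G(1). \tag{24}$$

At $(\kappa,\omega)=(\frac12,\sqrt2)$ the left side vanishes. Its derivatives in $\kappa$ and $\omega$ are $50+8\sqrt2\,\mathrm i$ and $-28\sqrt2-30\,\mathrm i$, so its real Jacobian determinant is $-1052$. For small $\varepsilon$, the implicit function theorem solves (24) for $(\kappa,\omega)$, continuously in $\hat G(1)$.

For $|n|\ge2$, put $\hat X(n)=(\mathrm in\omega I+S_\kappa)^{-1}\hat G(n)$. By (21), these inverses exist and are $O(1/|n|)$, uniformly for small $\varepsilon$. We have now defined the mean-zero part $X^\circ$ of $X$. By Parseval's identity it is bounded in the Sobolev space $W^{1,2}$. Its Fourier series has uniformly small tails by Cauchy–Schwarz, so it depends continuously on $G$ in the uniform norm.

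Finally, the equation for the mean reduces to

$$S\hat X(0)=\kappa b\max X_4^\circ+\hat G(0),$$

which is uniquely solvable because $\det S=1$. The resulting $X$ satisfies the first equation of (23), and is therefore $C^1$. The map $G\mapsto(X,\kappa,\omega)$ is continuous, has relatively compact range in the uniform norm, and does not depend on $\rho$.

*The fixed point.* For small $\rho$, composing this map with $\mathcal G_\rho$ gives a continuous compact map of the ball $\|G\|_\infty\le\varepsilon$ into itself. Schauder's theorem provides a fixed point, which solves (23). The corresponding orbit lies within $O(\rho)$ of the equilibrium, so the local equations used above are valid. It is a periodic solution for $\beta=2\kappa/\nu$, and $p_4$ is nonconstant because $\hat X_4(1)=1$.

If all source rates were constant, then $p_3$ would be periodic with constant derivative, and hence constant. The formula for $x^3$ would then make $p_4$ constant, a contradiction. ■

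The orbit approaches the equilibrium as $\gamma\nu\to\infty$, but stays distinct from it for fixed gains. This is consistent with the local theorem of [2]. We make no claim about the stability of the orbit.

## V. Practical implementation issues

Both convergent laws store one number per destination and next hop. Each router announces one price per destination to its upstream neighbors. Neither law differentiates a price, and their gains can be chosen without knowledge of the network.

Under (10), routers announce the nominal price $r_i^d$, while sources react to the actual price $q^k$. This fits the architecture of [1, Section V], where routing messages carry node prices and packet marks convey the source price. The law does not eliminate loops. However, the actual splits stay in a compact set of proper splits, so the mean number of hops per packet is bounded uniformly in time.

Law (11) needs only the prices (8), and it can set a split exactly to zero. In exchange, its permitted links must be acyclic, and it reaches the optimum over those links.

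Of the three time scales described in [1], we have merged congestion control and route adaptation. The propagation of node prices is still treated as instantaneous, as it is in the theorems of [1].

## VI. Conclusions and future work

In the delay-free model, dual congestion control and per-destination routing can reach the utility optimum at any relative speed. A multiplicative law achieves this on every directed network from positive initial splits. For the anticipative law of Paganini and Mallada with acyclic routes, the outcome depends on the rule at the boundary of the simplex: the form (11) is globally convergent, while the form (2) can cycle.

We have not treated feedback delays or the dynamics of node-price propagation, and we expect both to impose limits on the gains. It would also be useful to complement the cumulative bounds (16) and (17) with pointwise rates of convergence.

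## Appendix: global optima

We prove Lemma 1. The feasible set of Problem 1 is compact and contains a flow with all rates positive. So an optimum exists, and strict concavity makes its rate vector $x_*$ unique. Also $x_*^k<M_k$, by the choice of peak rates.

Small positive rates satisfy the capacity constraints strictly. By Slater's theorem there is a $p^*\ge0$ such that every optimal flow $(x_*,\bar y)$ maximizes $U(x)+p^*\cdot(c-y)$ over flows with $x^k\le M_k$, and satisfies $p^*\cdot(c-\bar y)=0$.

Let $\sigma^k$ be the least price at $p^*$ of a path of commodity $k$. For given $x$, the minimum of $p^*\cdot y$ over flows is $\sigma\cdot x$. Hence $x_*^k=f_k(\sigma^k)$ and $p^*\cdot\bar y=\sigma\cdot x_*$.

The first-order condition for the maximization defining $f_k$ gives (6). Taking $q=\sigma^k$ shows that $u^k\le\sigma^k<\infty$ and $\sigma\cdot x_*=u\cdot x_*$. These are conditions (4) and (5) for $(\bar y,p^*)$.

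Conversely, let $(\bar y,\bar p)$ be an optimal pair. By (5) and path decomposition, every flow satisfies $\bar p\cdot y\ge u\cdot x$. Using (4) and concavity,

$$U(x)+\bar p\cdot(c-y)\le U(x)-u\cdot(x-x_*)\le U(x_*)\le U(x_*)+p\cdot(c-\bar y)$$

for every $p\ge0$. Equality holds throughout at $(x,y,p)=(x_*,\bar y,\bar p)$, so this is a saddle point. ■
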